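\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.7cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\KK}{\mathcal{K}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\tell}{\tilde\ell}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rint}{int}

\title{Strict dissipativity of weighted sums:\\
a short proof of the linear-quadratic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete time linear system that is strictly dissipative for two
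quadratic stage costs. Gr\"une, Kr\"ugel and M\"uller proved that it is then
strictly dissipative for every convex combination of these costs, provided that
there are no constraints, or that the constraint set is convex and compact with
the optimal equilibria in its interior. Their proof rests on a characterisation
of strict dissipativity by a matrix inequality. We give a short, self-contained
proof that translates, rescales and adds the two given dissipation
inequalities. It uses neither definiteness of the costs nor convexity of the
constraint set. We also shorten the proofs of their Hessian criteria for
nonlinear dynamics. The global criterion needs two corrections, as we show by
examples: we assume a convex constraint set, and we truncate the proposed
storage function if it is unbounded from below.
\end{abstract}

\section{Introduction}

Stability and performance results for economic model predictive control are
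usually derived from strict dissipativity, see the survey \cite{Gru21}. When two
stage costs $\ell_1$ and $\ell_2$ compete, a common way to reconcile them is to
optimise
\[ \ell_\mu=\mu\ell_1+(1-\mu)\ell_2,\qquad \mu\in[0,1]. \]
One would then like $\ell_\mu$ to inherit strict dissipativity from $\ell_1$ and
$\ell_2$. This problem was studied by Gr\"une, Kr\"ugel and M\"uller
\cite{GKM22}. If both costs have the same optimal equilibrium, it suffices to
add the dissipation inequalities \cite[Theorem 4.6]{GKM22}. In general the
optimal equilibrium moves with $\mu$, and strict dissipativity can be lost.

The result that we regard as the main theorem of \cite{GKM22}, Theorem 3.1
there, says that it is not lost in linear-quadratic problems, either without
constraints or with a convex compact constraint set and interior optimal
equilibria. The only earlier proof known to us is the original one. It relies on
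the theory of Gr\"une and Guglielmi \cite{GG18}, which links strict
dissipativity to the turnpike property, to the unobservable eigenvalues of the
system matrix $A$, and to the inequality
\begin{equation}\label{eq:lmi}
Q+P-A^TPA>0,
\end{equation}
where $Q$ is the state weight in the cost. This theory is needed twice. First,
the given storage functions, which need not even be continuous, have to be
replaced by solutions $P_1,P_2$ of \eqref{eq:lmi}, positive definite ones in the
unconstrained case. Second, a convex combination of these matrices has to be
converted back into a storage function.

We dispense with both steps. For linear dynamics, a map of the form
$z\mapsto z_i+\eps(z-z^e)$, which sends one equilibrium $z^e$ to another
equilibrium $z_i$, takes trajectories to trajectories. It multiplies the
quadratic part of a cost by $\eps^2$. Such maps move both dissipation
inequalities to the optimal equilibrium of $\ell_\mu$, where they can be added.
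The resulting storage function is made bounded from below by taking one
pointwise maximum. No outside result beyond elementary linear algebra and
calculus is used.

We also treat the nonlinear counterparts \cite[Theorems 4.8 and 4.13]{GKM22}.
There we keep the original idea, which is that the rotated cost has a critical
point and a positive definite Hessian. We shorten the computation and replace
two cited results on comparison functions by an explicit bound. The local
theorem is proved as stated. The global theorem is false in its literal form. We
prove it for convex constraint sets, as the original proof tacitly assumes, and
use the same pointwise maximum to repair its storage function where necessary.

Several ingredients are known. Lagrange multipliers were used as linear storage
functions in \cite{DAR11}, and linear corrections of storage functions appear in
\cite[Theorem 5]{MAA15} and \cite{GKM22}. Translating an equilibrium to the
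origin is standard, see \cite[Lemma 2]{GPS22}; that paper also uses scaling
arguments for quadratic storage functions. It is folklore that the maximum of
two storage functions for the same supply rate is a storage function. What we
add is the transport of arbitrary storage functions between the optimal
equilibria of different costs, and a version of the maximum argument in which
one of the two functions need not be a storage function for $\ell_\mu$.

Section \ref{sec:setting} contains the definitions and the maximum argument. The
main theorem is proved in Section \ref{sec:linear}, and the nonlinear criteria
in Section \ref{sec:nonlinear}. We close with a summary in Section
\ref{sec:conclusion}.

\section*{Notation}

We write $z=(x,u)$ for a pair of state and input, $\norm{\cdot}$ for the
Euclidean norm and $\rint\Y$ for the interior of $\Y$. Another choice of norm
would only change the comparison functions. The class $\KK$ consists of the
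continuous, strictly increasing, unbounded functions
$\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. Given $\mu\in[0,1]$, we put
$\mu_1=\mu$ and $\mu_2=1-\mu$. Sums over $i$ run over $i=1,2$.

\section{Setting and preliminaries}\label{sec:setting}

Let $f:\R^n\times\R^m\to\R^n$ be continuous. We study the system $x^+=f(x,u)$
with a non-empty constraint set $\Y\subseteq\R^n\times\R^m$. We denote by $\X$
the projection of $\Y$ to $\R^n$ and set
\[ \D=\{z\in\Y\mid f(z)\in\X\},\qquad h(z)=x-f(z). \]
An \emph{equilibrium} is a zero of $h$ in $\Y$. It is \emph{optimal} for a stage
cost $\ell:\Y\to\R$ if it minimises $\ell$ among all equilibria. The following
notions are those of \cite[Definition 2.1]{GKM22}.

\begin{definition}\label{def:diss}
The system is \emph{strictly pre-dissipative} for $\ell$ at an equilibrium
$z^e=(x^e,u^e)$ if there are $\alpha\in\KK$ and a \emph{storage function}
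$\lambda:\X\to\R$, bounded on bounded sets, such that the \emph{rotated cost}
$\tell$ satisfies
\begin{equation}\label{eq:diss}
\tell(z):=\ell(z)-\ell(z^e)+\lambda(x)-\lambda(f(z))\ge\alpha(\norm{x-x^e})
\qquad\text{for all }z\in\D.
\end{equation}
It is \emph{strictly dissipative} if, in addition, $\lambda$ is bounded from
below. It is \emph{locally strictly dissipative} if it is strictly dissipative
after $\Y$ is replaced by the closure of a neighbourhood of $z^e$.
\end{definition}

Evaluating \eqref{eq:diss} at equilibria shows that $z^e$ is optimal for $\ell$.

Whenever the system is strictly dissipative for $\ell_1$ and $\ell_2$, we write
$z_i=(x_i,u_i)$, $\lambda_i$, $\alpha_i$ and $\tell_i$ for the objects that
Definition \ref{def:diss} provides for $\ell_i$, and we set
\[ \Lambda=\sum_i\mu_i\lambda_i . \]
This function is bounded from below. The next proposition uses it as a floor
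for a storage function that is not.

\begin{proposition}\label{prop:max}
Let the system be strictly dissipative for $\ell_1$ and $\ell_2$, and strictly
pre-dissipative for $\ell_\mu$ at $z^e$ with storage function $\lambda$. Then,
for all sufficiently large $M$, it is strictly dissipative for $\ell_\mu$ at
$z^e$ with storage function $\hat\lambda=\max\{\lambda,\Lambda-M\}$.
\end{proposition}

\begin{proof}
The function $\hat\lambda$ is bounded from below and bounded on bounded sets.
Let $\alpha\in\KK$ belong to $\lambda$ in \eqref{eq:diss}, and define
$\delta\in\R$ and $\beta\in\KK$ by
\[ \delta=\ell_\mu(z^e)-\sum_i\mu_i\ell_i(z_i),\qquad
   \beta(r)=\frac12\sum_i\mu_i\alpha_i(r/2). \]
Choose $\rho\ge2\max_i\norm{x_i-x^e}$ with $\beta(\rho)\ge\delta$. Then take $M$
so large that $\lambda(x)-\Lambda(x)+M\ge\beta(\rho)+\delta$ for all $x\in\X$
with $\norm{x-x^e}\le\rho$.

Let $\hat\ell$ be the rotated cost of $\ell_\mu$ formed with $\hat\lambda$, let
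$z\in\D$, and put $r=\norm{x-x^e}$. If $\hat\lambda(f(z))=\lambda(f(z))$, then
$\hat\ell(z)\ge\alpha(r)$, because $\hat\lambda(x)\ge\lambda(x)$. Otherwise
$\hat\lambda(f(z))=\Lambda(f(z))-M$, and
\[ \hat\ell(z)+\delta=\sum_i\mu_i\tell_i(z)
   +\bigl[\hat\lambda(x)-\Lambda(x)+M\bigr]. \]
Both the sum and the bracket are non-negative. For $r\le\rho$ the bracket is at
least $\beta(r)+\delta$. For $r>\rho$ we have $\norm{x-x_i}\ge r/2$, so the sum
is at least $2\beta(r)\ge\beta(r)+\delta$. Hence \eqref{eq:diss} holds for
$\hat\lambda$ with $\min\{\alpha,\beta\}\in\KK$.
\end{proof}

\section{Results for linear dynamics}\label{sec:linear}

In this section $f(x,u)=Ax+Bu$, so that $h$ is linear.

\begin{theorem}\label{thm:lq}
Let $f$ be linear, let $\ell_1,\ell_2$ be polynomials in $(x,u)$ of degree at
most two, and let $\Y$ be compact or equal to $\R^n\times\R^m$. Assume that the
system is strictly dissipative for $\ell_i$ at $z_i\in\rint\Y$ for $i=1,2$.
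Then, for every $\mu\in[0,1]$, the cost $\ell_\mu$ has an optimal equilibrium,
and the system is strictly dissipative for $\ell_\mu$ at every optimal
equilibrium $z^e$ that lies in $\rint\Y$.
\end{theorem}

This contains \cite[Theorem 3.1]{GKM22}. There the costs are
$x^TQ_ix+u^TR_iu+s_i^Tx+v_i^Tu$ with $Q_i\ge0$ and $R_i>0$, a compact $\Y$ is
also required to be convex, and the optimal equilibria are interior for all
weights. The last condition covers $z_1$ and $z_2$, which are optimal for
$\mu=1$ and $\mu=0$.

\begin{proof}
\emph{Optimal equilibria.} If $\Y$ is compact, the equilibria form a non-empty
compact set, on which $\ell_\mu$ has a minimiser. Otherwise they form the
subspace $\ker h$, on which $\ell_\mu\ge\sum_i\mu_i\ell_i(z_i)$. Again there is
a minimiser, since a polynomial of degree at most two that is bounded from below
on a subspace attains its infimum there (complete the squares).

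Let $z^e\in\rint\Y$ be optimal for $\ell_\mu$. The derivative of $\ell_\mu$ at
$z^e$ vanishes on $\ker h$, so it equals $-\nu^Th$ for some $\nu\in\R^n$.
Likewise, the derivative of $\ell_i$ at $z_i$ equals $-\nu_i^Th$ for some
$\nu_i\in\R^n$. If $q_i$ denotes the homogeneous quadratic part of $\ell_i$,
then for all $w\in\R^n\times\R^m$
\begin{equation}\label{eq:taylor}
\begin{aligned}
\ell_i(z_i+w)-\ell_i(z_i)&=q_i(w)-\nu_i^Th(w),\\
\ell_\mu(z^e+w)-\ell_\mu(z^e)&=\sum_i\mu_iq_i(w)-\nu^Th(w).
\end{aligned}
\end{equation}

\emph{Translation and rescaling.} Define
\[ T_i(z)=z_i+\eps(z-z^e),\qquad S_i(x)=x_i+\eps(x-x^e), \]
where $\eps>0$ is such that $T_i(\Y)\subseteq\Y$ for $i=1,2$. For compact $\Y$
every small $\eps$ will do, because $z_i\in\rint\Y$; without constraints take
$\eps=1$. The state component of $T_i(z)$ is $S_i(x)$, and
$f(T_i(z))=S_i(f(z))$ by linearity. Hence $S_i(\X)\subseteq\X$ and
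$T_i(\D)\subseteq\D$.

\emph{Addition.} Put $p=\nu-\eps^{-1}\sum_i\mu_i\nu_i$. We use the first line of
\eqref{eq:taylor} with $w=\eps(z-z^e)$ and the second with $w=z-z^e$. Since
$h(z-z^e)=h(z)$, this gives
\begin{equation}\label{eq:costs}
\ell_\mu(z)-\ell_\mu(z^e)+p^Th(z)
=\eps^{-2}\sum_i\mu_i\bigl(\ell_i(T_i(z))-\ell_i(z_i)\bigr).
\end{equation}
The function
\begin{equation}\label{eq:storage}
\lambda(x)=p^Tx+\eps^{-2}\sum_i\mu_i\lambda_i(S_i(x))
\end{equation}
is defined on $\X$ and bounded on bounded sets. By \eqref{eq:costs} and
$f\circ T_i=S_i\circ f$, the rotated cost $\tell$ of $\ell_\mu$ formed with
$\lambda$ satisfies, for all $z\in\D$,
\begin{equation}\label{eq:key}
\tell(z)=\eps^{-2}\sum_i\mu_i\tell_i(T_i(z))
\ge\eps^{-2}\sum_i\mu_i\alpha_i\bigl(\eps\norm{x-x^e}\bigr).
\end{equation}
The right-hand side is a $\KK$-function of $\norm{x-x^e}$, so the system is
strictly pre-dissipative for $\ell_\mu$ at $z^e$. If $\Y$ is compact, then
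$\lambda$ is bounded and we are done. Otherwise we apply Proposition
\ref{prop:max}.
\end{proof}

\begin{remark}
For a convex combination of $k$ costs, let $i$ run from $1$ to $k$. The proofs
of Proposition \ref{prop:max} and Theorem \ref{thm:lq} need no other change.
\end{remark}

The following example illustrates the last step of the proof.

\begin{example}\label{ex:unbounded}
Take $x^+=u$, $\Y=\R^2$ and
\[ \ell_1(x,u)=x^2+u^2,\qquad \ell_2(x,u)=3(x-1)^2+(u-1)^2 . \]
Strict dissipativity holds at $z_1=(0,0)$ and $z_2=(1,1)$ with $\lambda_i=0$,
and $\nu_i=0$. For $\mu=1/2$ the identity
\[ \ell_{1/2}(x,u)-\tfrac23+\tfrac13(x-u)
   =2\bigl(x-\tfrac23\bigr)^2+\bigl(u-\tfrac23\bigr)^2 \]
shows that $z^e=(2/3,2/3)$ and $p=\nu=1/3$. Formula \eqref{eq:storage} gives
$\lambda(x)=x/3$, which is unbounded from below. Proposition \ref{prop:max}
replaces it by $\max\{x/3,-M\}$.
\end{example}

\section{Results for nonlinear dynamics}\label{sec:nonlinear}

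\subsection{Sufficient conditions}

We now allow nonlinear $f$ and recall the hypotheses of \cite[Theorems 4.8 and
4.13]{GKM22}. They are imposed there for all weights, but each weight can be
treated separately, so we fix $\mu\in[0,1]$.

Let the system be strictly dissipative for $\ell_1$ and $\ell_2$, with $\ell_i$
and $\lambda_i$ of class $C^2$. Let $z^e\in\rint\Y$ be an optimal equilibrium of
$\ell_\mu$ with Lagrange multiplier $\nu$, that is,
$\nabla(\ell_\mu+\nu^Th)(z^e)=0$. The storage function proposed in \cite{GKM22}
is
\begin{equation}\label{eq:corr}
\lambda(x)=\Lambda(x)+p^Tx,\qquad p=\nu-\nabla\Lambda(x^e).
\end{equation}
With $G=\sum_i\mu_i\tell_i$, the condition at a point $z$ is that
\begin{equation}\label{eq:hess}
\nabla^2G(z)\ge m_2I\quad\text{and}\quad\nabla^2(p^Tf)(z)\le m_1I
\end{equation}
for some $m_2>m_1\ge0$, which may depend on $z$ and $\mu$. As in \cite{GKM22},
the hypotheses include that these derivatives exist: $f$ is differentiable at
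$z^e$, and $G$ and $p^Tf$ are defined near, and twice differentiable at, each
point where \eqref{eq:hess} is imposed.

\begin{theorem}\label{thm:nl}
Under the hypotheses just listed, the following statements hold.
\begin{enumerate}
\item[(i)] If \eqref{eq:hess} holds at $z^e$, then the system is locally
strictly dissipative for $\ell_\mu$ at $z^e$ with the storage function $\lambda$
from \eqref{eq:corr}.
\item[(ii)] If $\Y$ is convex and \eqref{eq:hess} holds at every $z\in\Y$, then
the system is strictly dissipative for $\ell_\mu$ at $z^e$. The storage function
can be taken to be $\lambda$ whenever $\lambda$ is bounded from below on $\X$,
in particular for bounded $\X$. In every case one can take
$\max\{\lambda,\Lambda-M\}$ with $M$ sufficiently large.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma(x)=\lambda(x)-\nu^Tx$, so that $\nabla\gamma(x^e)=0$. The rotated
cost $\tell$ of $\ell_\mu$ formed with $\lambda$ vanishes at $z^e$. Up to
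additive constants, it equals each of
\[ (\ell_\mu+\nu^Th)(z)+\gamma(x)-\gamma(f(z))
   \qquad\text{and}\qquad G(z)+p^Tx-p^Tf(z). \]
Since $f(z^e)=x^e$, the first expression gives $\nabla\tell(z^e)=0$. The second
gives $\nabla^2\tell(z)>0$ wherever \eqref{eq:hess} holds. By Taylor's theorem
there are $c,\rho>0$ such that the closed ball of radius $\rho$ around $z^e$
lies in $\Y$ and $\tell(z)\ge c\norm{z-z^e}^2$ on this ball. This proves (i).

In case (ii), $\tell$ is convex on $\Y$. For $z\in\Y$ with
$d=\norm{z-z^e}>\rho$ we therefore have
\[ c\rho^2\le\tell\Bigl(z^e+\frac\rho d(z-z^e)\Bigr)\le\frac\rho d\,\tell(z). \]
Thus $\tell(z)\ge\alpha(\norm{z-z^e})\ge\alpha(\norm{x-x^e})$ on all of $\Y$,
where $\alpha(r)=c\,r\min\{r,\rho\}$ is of class $\KK$. This is strict
pre-dissipativity with storage function $\lambda$, and (ii) follows from
Definition \ref{def:diss} and Proposition \ref{prop:max}.
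\end{proof}

\begin{remark}
The same proof applies to $k$ costs, with $\Lambda$ and $G$ defined as sums of
$k$ terms.
\end{remark}

\subsection{Two corrections to the global criterion}

Part (i) of Theorem \ref{thm:nl} is \cite[Theorem 4.8]{GKM22}. Part (ii) departs
from the wording of \cite[Theorem 4.13]{GKM22} in two respects, and in both the
original wording fails.

First, the original asserts strict dissipativity with the function
\eqref{eq:corr} itself, also for unbounded $\X$. Example \ref{ex:unbounded}
satisfies all hypotheses for every $\mu$, with $m_2=2$ and $m_1=0$. Yet for
$\mu=1/2$ this function is $x/3$, which is not bounded from below on $\X=\R$.

Second, convexity of $\Y$ is not among the original hypotheses, although the
original proof uses it to pass from a positive definite Hessian to strict
convexity. It cannot simply be omitted.

\begin{example}\label{ex:nonconvex}
Take $x^+=u$, and put $e=(1,1)$ and $c_\pm=\pm(4,-4)$. Let $\Y$ be the union of
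the square $[-2,2]^2$ and the closed unit discs around $c_+$ and $c_-$. Define
\[
\begin{aligned}
&\ell_1(z)=\norm{z-e}^2,\quad\ell_2(z)=\norm{z+e}^2
  &&\text{on the square},\\
&\ell_1(z)=\ell_2(z)=1+\norm{z-c_\pm}^2
  &&\text{on the disc around }c_\pm .
\end{aligned}
\]
The three pieces are compact and disjoint, so both costs extend smoothly to
$\R^2$. The system is strictly dissipative for $\ell_1$ at $e$ and for $\ell_2$
at $-e$, with $\lambda_i=0$ and $\alpha_i(r)=r^2/36$.

The equilibria are the points $te$ with $|t|\le2$. For every $\mu$ the unique
optimal one is $z^e=(2\mu-1)e\in\rint\Y$, with $\nu=p=0$, and \eqref{eq:hess}
holds on $\Y$ with $m_2=2$ and $m_1=0$. However, $c_+$ and $c_-$ lie in $\D$ and
form an orbit of period two. For $\mu=1/2$ and any function $\lambda$, the
storage terms cancel along this orbit, so
\[ \tell(c_+)+\tell(c_-)=1+1-2\,\ell_{1/2}(0,0)=-2 . \]
Hence the system is not even strictly pre-dissipative for $\ell_{1/2}$.
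\end{example}

\section{Conclusion}\label{sec:conclusion}

For linear-quadratic problems without constraints, or with compact constraints
and interior optimal equilibria, the dissipation inequality of a weighted sum
follows from the single identity in \eqref{eq:key}. No characterisation of
strict dissipativity is required. The lower bound on the storage function is
independent of the linear-quadratic structure: by Proposition \ref{prop:max},
strict pre-dissipativity and strict dissipativity coincide for any convex
combination of costs for which the system is strictly dissipative. On convex
constraint sets, this also supplies the lower bound missing from the global
nonlinear criterion.

\begin{thebibliography}{9}

\bibitem{DAR11}
M.~Diehl, R.~Amrit and J.~B. Rawlings,
\emph{A Lyapunov function for economic optimizing model predictive control},
IEEE Trans. Automat. Control 56 (2011), 703--707.

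\bibitem{Gru21}
L.~Gr\"une,
\emph{Dissipativity and optimal control},
arXiv:2101.12606 (2021).

\bibitem{GG18}
L.~Gr\"une and R.~Guglielmi,
\emph{Turnpike properties and strict dissipativity for discrete time linear
quadratic optimal control problems},
SIAM J. Control Optim. 56 (2018), 1282--1302.

\bibitem{GKM22}
L.~Gr\"une, L.~Kr\"ugel and M.~A. M\"uller,
\emph{Multiobjective strict dissipativity via a weighted sum approach},
Systems Control Lett. 170 (2022), 105396. Statements and their numbers are
cited from the version arXiv:2207.00373.

\bibitem{GPS22}
L.~Gr\"une, F.~Philipp and M.~Schaller,
\emph{Strict dissipativity for generalized linear-quadratic problems in infinite
dimensions},
arXiv:2202.08178 (2022).

\bibitem{MAA15}
M.~A. M\"uller, D.~Angeli and F.~Allg\"ower,
\emph{On necessity and robustness of dissipativity in economic model predictive
control},
IEEE Trans. Automat. Control 60 (2015), 1671--1676.

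\end{thebibliography}

\end{document}
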